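# Structure-aware Consolidation on Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that structure-aware filtering (SAF), a mean shift flow with repulsion, denoises curved manifolds. Its convergence criterion was previously established only for hyperplanes. We show that, for small noise and bandwidth $h$, the same criterion is sharp on every closed smooth manifold with a smooth positive density. The data collapses exponentially fast onto a smooth manifold and then relaxes to an equilibrium, whose position and density we identify. The estimates hold up to an error $O(h^K)$ and until time $h^{-K}$, for every $K$. On spheres and other homogeneous manifolds they hold for all time. We also prove that exact collapse can fail, even on a circle.

**Index Terms**—Manifold denoising, mean shift, repulsion, nonlocal transport, mean curvature.

## 1 Introduction

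We give a convergence analysis of structure-aware filtering for data near a curved manifold. SAF, introduced by Wu et al. [1], moves each point by the mean shift [2] of the noisy input minus $\mu$ times the mean shift of the current output. Suppose that the kernels are Gaussian with bandwidth $h$, and that the input is a uniformly sampled hyperplane with Gaussian noise of variance $\sigma^2$. The main theorem of [1] says that the output collapses onto the hyperplane if

$$\sigma^2<\frac{1-\mu}{\mu}\,h^2. \tag{1}$$

Its proof rests on the output remaining exactly Gaussian. A proof for curved manifolds is left open in [1, Sec. 3.2.3].

Curvature or non-uniform sampling destroys the Gaussian form. Points then travel along the manifold for times of order $h^{-2}$, and this motion changes the repulsion across the manifold. Over such times, a direct Gronwall estimate amplifies errors by $e^{C/h^2}$.

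Our main contribution, Theorem 1, overcomes this for closed manifolds of any dimension and codimension. Under (1), and for small $h$, it establishes three facts.

- The noise decays at the rate $h^2/(\sigma^2+h^2)-\mu$, until the output is thinner than any prescribed power of $h$.
- The output settles on a manifold displaced by $\frac12(1-\mu)(\sigma^2+h^2)H$ to leading order, where $H$ is the mean curvature vector.
- An input density $p$ becomes, to leading order, a density proportional to $p^{1/\mu}$.

Section 4 shows that the criterion and the rate are optimal. It also removes the time horizon for symmetric inputs, and shows that the literal extension of [1, Theorem 1], with exact collapse as $t\to\infty$, is false.

## 2 Related Work

The closest result is the hyperplane theorem of [1], whose contraction law is the leading term of our expansion. SAF descends from locally optimal projection [3]. For a high-dimensional version of that scheme, Faigenbaum-Golovin and Levin [4] give convergence to a stationary point and approximation order $h^2$. Hein and Maier [5] relate denoising by local averages to mean curvature.

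Recent work on manifold fitting analyzes estimators without repulsion [6], [7]. Qiao and Yao [7] show that the ridge of the smoothed log-density is displaced by $\frac12(\sigma^2+h^2)H$ to leading order. By Theorem 1, the displacement of SAF is smaller by the factor $1-\mu$.

The repulsion term alone is the diffusion velocity method [8]. Agazzi et al. [9] prove its uniform-in-time convergence to the heat flow on a fixed manifold, using a resolvent kernel whose singularity their energy estimates require. For $\mu=1$, the SAF field is the Gaussian case of the drifting field [10]. Stéphanovitch and Aamari [11] show that this flow is not a Wasserstein gradient flow and can converge logarithmically slowly at fixed bandwidth. Patacchini and Slepčev [12] study strong confinement to a manifold with a fixed interaction potential. These works do not cover our setting, where repulsion competes with confinement at leading order.

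Our strategy is classical: construct a very accurate approximate solution, then use linear stability to absorb polynomial losses [13], [14]. The kernel expansions are of the kind used in [5], [15]. Lemma 5 is an inequality of Gårding type, and it uses the familiar device of writing a kernel as a convolution square, as in [16].

## 3 Method

We first write SAF as a flow of labeled points (Section 3.1). We then state and prove the main theorem (Section 3.2).

### 3.1 The Filtering Flow

Let $M\subset\mathbb R^n$ be a compact $C^\infty$ submanifold without boundary, of dimension $1\le m<n$. It may have several components. Let $p$ be a smooth positive probability density on $M$. At $\theta\in M$, the tangent and normal projections are $\Pi^\parallel,\Pi^\perp$, and we write $y=y^\parallel+y^\perp$. The mean curvature vector is $H=\operatorname{tr}\mathrm{II}$, and $\pi$ is the nearest point projection onto $M$.

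A *label* is a pair $\alpha=(\theta,z)$ with law $\mathbb P=p\otimes\mathcal N(0,I_n)$. The input $f_p$ is the law of $\theta+\sigma z$. For a finite measure $\rho\neq0$, set

$$D_\rho(x)=\int e^{-|x'-x|^2/2h^2}\,d\rho(x'),\qquad S_\rho=h^2\nabla\log D_\rho,\qquad v_\rho=S_{f_p}-\mu S_\rho .$$

Normalizing the integrand gives the *local law* at $x$. Under this law, $\xi=(x'-x)/h$ satisfies the standard identities

$$S_\rho(x)=h\,\mathbb E\xi,\qquad \nabla S_\rho(x)=\operatorname{Cov}\xi-I. \tag{2}$$

Thus $S_\rho$ is the mean shift, and $v_\rho$ is the velocity analyzed in [1, Sec. 3.2]. A *solution* is a family of trajectories with

$$\dot X_t(\alpha)=v_{\rho_t}(X_t(\alpha)),\qquad X_0=\theta+\sigma z,\qquad \rho_t=(X_t)_\#\mathbb P .$$

We fix $\mu\in(0,1)$ and the ratio $\omega_0=\sigma/h>0$, and put

$$a=\frac{h^2}{\sigma^2+h^2},\qquad \gamma=a-\mu .$$

Condition (1) says that $\gamma>0$. Convolving Gaussians gives

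$$D_{f_p}(x)=a^{n/2}\int_M e^{-a|\theta-x|^2/2h^2}p(\theta)\,d\theta, \tag{3}$$

so $S_{f_p}(x)+ax$ is bounded. For a probability measure $\rho$ we have $\mathbb E e^{|\xi|^2/2}=1/D_\rho(x)$, and Jensen's inequality gives

$$|S_\rho(x)|^2\le 2h^2\log\frac1{D_\rho(x)}\le\int|x-x'|^2\,d\rho(x').$$

These bounds yield a global solution. Freeze $\rho$ in the velocity on short time intervals. Second moments then grow at most exponentially, so the velocities and their gradients are locally bounded, uniformly in the step. The Arzelà–Ascoli theorem provides a limit, which inherits the symmetries of the input. Theorem 1 applies to every solution.

If $h\le1$ and half the mass of $\rho_t$ lies in a fixed ball, the same bounds give $|S_{\rho_t}(x)|\le|x|+C$. In that case every label satisfies

$$\tfrac{d}{dt}|X_t|\le-\gamma|X_t|+C. \tag{4}$$

### 3.2 Theoretical Analysis

We write $\mathcal O(\epsilon)$ for a field on $M$ whose $C^k$ norm is at most $C_k\epsilon$ for every $k$, uniformly in $t$ and $h$. The quadratic Wasserstein distance is $W_2$.

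**Theorem 1.** *Assume (1), and let $K\ge3$. There are $C,c,h_0>0$, depending only on $M,p,\mu,\omega_0,K$, with the following property. For $h<h_0$ there are normal fields $U_t=\mathcal O(1)$, $0\le t\le\infty$, and a probability density $q_\infty$ on $M$ such that, with*

$$F_t=\mathrm{id}+h^2U_t,\qquad M_t=F_t(M),\qquad \rho_\infty=(F_\infty)_\#q_\infty,$$

*every solution satisfies, for $0\le t\le h^{-K}$,*

$$\Big(\int\operatorname{dist}(x,M_t)^2\,d\rho_t\Big)^{1/2}\le C\sigma e^{-\gamma t}+Ch^K, \tag{5}$$

$$W_2(\rho_t,\rho_\infty)\le Ce^{-ch^2t}+Ch^K. \tag{6}$$

*Moreover,*

$$h^2U_\infty=\tfrac12(1-\mu)(\sigma^2+h^2)H+\mathcal O(h^3),\qquad q_\infty=\bar q+\mathcal O(h), \tag{7}$$

*where, on each component of $M$, $\bar q$ is proportional to $p^{1/\mu}$ and has the same mass as $p$.*

Throughout the proof $h$ is small, and

$$b=3m+2,\qquad N=4K+6b,\qquad \ell=\log(1/h),\qquad t_1=N\ell/\gamma .$$

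A tilde on $O$ or $\mathcal O$ allows an extra power of $\ell$, and $O(h^\infty)$ means $O(h^j)$ for every $j$. The *good labels* are $\mathcal G=\{|z|\le\ell\}$, and $\mathbb Q=\mathbb P(\cdot\mid\mathcal G)$. The other labels have mass at most $\ell^Ce^{-\ell^2/2}=O(h^\infty)$.

We follow the thick layer of noise until time $t_1$. We then construct an approximate solution carried by a moving manifold, and prove that it is stable.

#### 3.2.1 Thick Layers

For $\theta\in M$ and $0\le\omega\le\omega_0$, let

$$B=\omega_0\Pi^\parallel+\omega\Pi^\perp,\qquad \mathcal Y=\{y:\ |y|\le2\omega_0\ell+1,\ |y^\perp|\le\omega\ell+1\}.$$

For a polynomial map $Y:\mathbb R^n\to\mathbb R^n$, define the polynomial

$$\Lambda_\omega Y(y)=\mathbb E\big[(y^\perp-\omega z'^\perp)\cdot Y(z')\big],\qquad z'\sim\mathcal N\Big(\frac{\omega y^\perp}{1+\omega^2},\ \Pi^\parallel+\frac{\Pi^\perp}{1+\omega^2}\Big). \tag{8}$$

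**Lemma 1.** *Let $Z:\mathcal G\to\mathbb R^n$ be measurable with $|Z-\theta-hBz|\le h^{3/2}$, and let $\rho=Z_\#\mathbb Q$. The following hold uniformly at points $x=\theta+hy$ with $y\in\mathcal Y$.*

*(i) We have*

$$\frac{S_\rho(x)}h=-\frac{y^\perp}{1+\omega^2}+O(h^{1/3}),\qquad \nabla S_\rho(x)=-\frac{\Pi^\perp}{1+\omega^2}+O(h^{1/3}).$$

*Adding to $\rho$ any measure of mass at most $2\mathbb P(\mathcal G^c)$ changes both quantities by $O(h^\infty)$.*

*(ii) Suppose $Z=\theta+hBz+\sum_{j=1}^Jh^{j+1}Y_j(\theta,z)$, where each $Y_j$ is a polynomial in $z$ of fixed degree with coefficients $\tilde{\mathcal O}(1)$. Then*

$$\frac{S_\rho(x)}h=-\frac{y^\perp}{1+\omega^2}+\sum_{j=1}^Jh^j\big(\nabla\Lambda_\omega Y_j+s_j\big)(y)+\tilde O(h^{J+1}).$$

*Each $s_j$ is a polynomial in $y$. Its coefficients are smooth in $(\theta,\omega)$ and polynomial in finitely many $\theta$-derivatives of the coefficients of $Y_1,\dots,Y_{j-1}$.*

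*Proof.* By (2), we must integrate $e^{-|\xi|^2/2}$ times polynomials in $\xi$ over labels $(\theta',z')$. Labels with $d_M(\theta,\theta')>h\ell^2$ have $|\xi|\ge c\ell^2$ and contribute $O(e^{-c\ell^4})$. For the others, put $\theta'=\exp_\theta(hu)$ with $|u|\le\ell^2$. Then

$$\xi=\xi_0+\tilde O(h^{1/2}),\qquad \xi_0=u+Bz'-y.$$

Up to a constant factor of order $h^m$, the weight equals $1+\tilde O(h^{1/2})$ times the model weight $e^{-|\xi_0|^2/2-|z'|^2/2}\,du\,dz'$.

The model weight has total mass comparable to $e^{-|y^\perp|^2/2(1+\omega^2)}$. Since $\omega^2/(1+\omega^2)\le1-a$, this is at least $e^{-(1-a)\ell^2/2-\ell}$. The region where $|z'|>\ell$ or $|u|>\ell^2$ contributes at most $\ell^Ce^{-\ell^2/2}$, even with polynomial factors. So does the added measure in (i). Both give relative errors $e^{-a\ell^2/2+C\ell}=O(h^\infty)$.

Under the normalized model weight, $z'$ has the law (8), and $\xi_0^\parallel$ is an independent standard Gaussian vector in $T_\theta M$. Together with (2), this proves (i).

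For (ii), expand $\xi$, $p(\theta')$ and the Jacobian in $h$. The Taylor coefficients are polynomial in $(u,z',y)$, and the remainders are $\tilde O(h^{J+1})$. Gaussian integration gives

$$D_\rho(x)=\text{const}\cdot e^{-|y^\perp|^2/2(1+\omega^2)}\Big(1+\sum_{j=1}^Jh^jD_j(y)+\tilde O(h^{J+1})\Big)$$

with polynomials $D_j$. The same computation shows that $\nabla_yD_\rho$ has the termwise differentiated expansion. The map $Y_j$ first enters in $D_j$, through the term $-\mathbb E[\xi_0\cdot Y_j(\theta,z')]$. This term equals $\Lambda_\omega Y_j$, because $\xi_0^\parallel$ is centered and independent of $z'$. Dividing the two expansions proves (ii). □

Lemma 1 also applies to $f_p$, with $\omega=\omega_0$ and all $Y_j=0$. From now on, $\omega=\omega(t)$ solves the hyperplane equation of [1],

$$\dot\omega=-\lambda(\omega)\,\omega,\qquad \lambda(\omega)=a-\frac{\mu}{1+\omega^2},\qquad \omega(0)=\omega_0. \tag{9}$$

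Since $\lambda\ge\gamma$, we have $\omega(t)\le\omega_0e^{-\gamma t}$.

**Lemma 2.** *For $t\le t_1$ there are normal fields $U_t=\mathcal O(1)$ and maps $\bar X_t=\theta+hBz+\tilde{\mathcal O}(h^2)$ on $\mathcal G$ such that every solution satisfies, on $\mathcal G$,*

$$|X_t-\bar X_t|\le h^N,\qquad \operatorname{dist}(\bar X_t,M_t)\le2\sigma|z|e^{-\gamma t}+h^N .$$

*Proof. Construction.* We seek $\bar X=\theta+hBz+\sum_{j=1}^Jh^{j+1}Y_j$, with $J\ge N$ chosen below, and put $\bar\rho=\bar X_\#\mathbb Q$. Insert Lemma 1(ii) into $\partial_t\bar X=v_{\bar\rho}(\bar X)$ and match powers of $h$. The leading order is (9). The higher orders are

$$\dot Y_j=A_\omega Y_j+R_j,\qquad Y_j(0)=0,\qquad A_\omega Y=-\lambda(\omega)Y^\perp-\mu(\nabla\Lambda_\omega Y)(Bz).$$

Here $R_j$ is a polynomial in $z$ that depends on $Y_1,\dots,Y_{j-1}$ in the same way as $s_j$.

The operator $A_\omega$ does not raise degrees, so each equation is a finite-dimensional linear ODE, smooth in $(\theta,\omega)$. Equip the polynomials with the inner product of $L^2(\mathcal N(0,I))$. By (8),

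$$A_0Y=-\gamma Y^\perp-\mu\,\mathbb E Y^\perp,\qquad\text{so}\qquad \langle Y,A_\omega Y\rangle\le-\gamma\|Y^\perp\|^2+C\omega\|Y\|^2 .$$

Since $\int_0^\infty\omega\,dt<\infty$, the propagators are bounded. Each $\theta$-derivative of $Y_j$ solves the same ODE, with lower derivatives added to the source. By induction, all of them grow at most polynomially in $t$, and so are $\tilde O(1)$ for $t\le t_1$. Lemma 1(ii) therefore applies and gives

$$|\partial_t\bar X-v_{\bar\rho}(\bar X)|\le h^{J+1}. \tag{10}$$

The vector $A_\omega Y$ is normal and depends only on $Y^\perp$. Hence $Y_1^\perp$ solves an ODE with operator $A_\omega-\gamma\Pi^\parallel$, whose propagator decays exponentially. Its source $R_1^\perp$ has coefficients $\mathcal O(1)$, so the same holds for $Y_1^\perp$.

Define $M_t=\bar X_t(M,0)$. At $z=0$ we have $\pi\bar X=\mathrm{id}+\tilde{\mathcal O}(h^2)$ and $\bar X-\pi\bar X=h^2Y_1^\perp+\tilde{\mathcal O}(h^3)$. Thus $M_t$ is the graph of a normal field $h^2U_t$ with $U_t=\mathcal O(1)$.

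*Comparison.* Let $\eta=X-\bar X$ and $\delta=\sup_{\mathcal G}|\eta|$. While $\delta\le h^2$, Lemma 1(i) applies to $Z^s=\bar X+s\eta$, $0\le s\le1$, at the points $Z^s(\alpha)$. It also shows that the bad labels change the velocity by $O(h^\infty)$. With $\zeta=\eta(\alpha')-\eta(\alpha)$, differentiation gives

$$\partial_s\big[S_{Z^s_\#\mathbb Q}(Z^s(\alpha))\big]=\mathbb E\zeta-\operatorname{Cov}(\xi,\ \xi\cdot\zeta).$$

By Lemma 1(i), $\operatorname{tr}\operatorname{Cov}\xi\le n+1$ and $\mathbb E|\xi|^2\le C(1+\omega\ell)^2$. Cauchy–Schwarz bounds the right side by $C(1+\omega\ell)\delta$. Also $|\nabla S_{f_p}|\le2$ along the segment. Therefore

$$\delta(t)\le\int_0^t\big(C_1(1+\omega\ell)\,\delta+2h^{J+1}\big)\,ds,$$

with $C_1$ independent of $J$. Since $\int\omega\le\omega_0/\gamma$, Gronwall's inequality gives $\delta\le h^{J-C_1(N+\omega_0)/\gamma}$. Choose $J$ so that this is at most $h^N$. By continuity, $\delta\le h^2$ then persists until $t_1$.

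*Collapse.* Let $x=\bar X_t(\theta,z)$, let $x'\in M_t$ be a nearest point, and put $r=|x-x'|$. Comparison with $\bar X_t(\theta,0)$ gives $|x'-\theta|\le h(2\omega_0\ell+1)$, and then $|(x'-\theta)^\perp|=\tilde O(h^2)$. So the segment from $x'$ to $x$ lies in $\theta+h\mathcal Y$, where

$$\nabla v_{\bar\rho}=-\lambda(\omega)\Pi^\perp+O(h^{1/3}).$$

The vector $x-x'$ is normal to $M_t$ at $x'$, so it makes an angle $\tilde O(h)$ with the normal space of $M$ at $\theta$. Apply (10) to the trajectories through $x$ and $x'$. The upper right derivative of $r$ then satisfies

$$\dot r\le(-\gamma+Ch^{1/3})\,r+2h^{J+1}.$$

Since $r(0)\le\sigma|z|$ and $h^{1/3}t_1\to0$, the claim follows. □

#### 3.2.2 Thin Layers

A *layer* is a pair $P=(q,U)$ of a smooth positive probability density and a smooth normal field on $M$. It determines $F=\mathrm{id}+h^2U$, $\bar\rho=F_\#q$ and $\bar v=v_{\bar\rho}$. A set of layers is *admissible* if it is bounded in every $C^k$ and its densities have a common positive lower bound.

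An $h$-dependent operator $\mathcal R$ on layers is *regular* if, on each admissible set and for small $h$,

$$\|\mathcal R(P)\|_{C^k}\le C,\qquad \|\mathcal R(P)-\mathcal R(P')\|_{C^k}\le C\|P-P'\|_{C^{k'}}$$

for every $k$, with $C$ and $k'$ independent of $h$. Regular operators are closed under sums, products, and division by those bounded below.

**Lemma 3.** *There are regular operators $\mathcal R_1,\mathcal R_2,\mathcal R_3$ with*

$$D_{\bar\rho}\circ F=(2\pi h^2)^{m/2}(q+h\mathcal R_1),$$

$$S_{\bar\rho}\circ F=h^2\big(\nabla\log q+\tfrac12H+h\mathcal R_2\big),$$

$$S_{f_p}\circ F=h^2\big(-aU+\nabla\log p+\tfrac12H+h\mathcal R_3\big).$$

*On admissible sets, also $D_{f_p}\circ F\ge ch^m$ and $(\nabla\bar v)\circ F=-\gamma\Pi^\perp+O(h)$.*

*Proof.* Insert a smooth cutoff restricting $\theta'$ to a small fixed neighborhood of $\theta$. The omitted part and all its derivatives carry a factor $e^{-c/h^2}$. Put $\theta'=\exp_\theta(hu)$, using a local orthonormal frame. Then

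$$\xi=\int_0^1d(F\circ\exp_\theta)_{shu}\,u\,ds$$

is smooth in $(\theta,h)$ down to $h=0$, and $|\xi|\ge|u|/2$. Every $(\theta,h)$-derivative of the integrands in (2) is thus bounded by a polynomial in $|u|$ times $e^{-|u|^2/8}$. A further derivative along the segment from $P$ to $P'$ obeys such a bound with an extra factor $\|P-P'\|_{C^{k'}}$. Hence Taylor's formula in $h$, at fixed $P$, has regular remainders.

Modulo $h^2$, we have $\xi=u+\frac h2\mathrm{II}(u,u)$, $|\xi|^2=|u|^2$ and $q(\theta')=q+h\,u\cdot\nabla q$, and the Jacobian is $1$. Gaussian integration gives the first two formulas, and $\operatorname{Cov}\xi=\Pi^\parallel+O(h)$.

For $f_p$ we use (3), with $\xi=(\theta'-F(\theta))/h$ and weight $e^{-a|\xi|^2/2}p(\theta')$. Now $S_{f_p}=ah\,\mathbb E\xi$ and $\nabla S_{f_p}=a^2\operatorname{Cov}\xi-aI$. Modulo $h^2$, we have $\xi=u+\frac h2\mathrm{II}(u,u)-hU$. The same argument gives the remaining claims. □

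Split $\bar v\circ F$ using the tangent field $w=d\pi_F(\bar v\circ F)$. Since $\pi\circ F=\mathrm{id}$, the difference $\bar v\circ F-dF(w)$ lies in $\ker d\pi_F$, which is the normal space of $M$. By Lemma 3, the identities

$$qw=h^2\big(q\nabla\log p-\mu\nabla q-h\mathcal A(P)\big), \tag{11}$$

$$\bar v\circ F-dF(w)=h^2\big(-aU+\tfrac{1-\mu}2H+h\mathcal B(P)\big) \tag{12}$$

define a regular tangent operator $\mathcal A$ and a regular normal operator $\mathcal B$.

Lemma 2 supplies an initial layer. For each $|z|\le\ell$, the map $\pi\bar X_{t_1}(\cdot,z)=\mathrm{id}+\tilde{\mathcal O}(h)$ is a diffeomorphism of $M$. Averaging over $z$, the law of $\pi\bar X_{t_1}$ under $\mathbb Q$ has a density $q_{t_1}=p+\tilde{\mathcal O}(h)$. It gives each component the same mass as $p$. Put $\tau=h^2(t-t_1)$.

**Lemma 4.** *There is an admissible family of layers $P_t$, $t_1\le t\le\infty$, starting from $(q_{t_1},U_{t_1})$, with the following properties.*

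*(i) $P_t-P_\infty=\mathcal O(e^{-c\tau})$, and (7) holds.*

*(ii) There are maps $Z_t:\mathcal G\to M_t$ with $(Z_t)_\#\mathbb Q=\bar\rho_t$ and*

$$\dot Z_t=\bar v_t(Z_t)+O(h^N),\qquad |X_{t_1}-Z_{t_1}|\le Ch^N.$$

*(iii) Let $\kappa(t)=h^2e^{-c\tau}+h^{N/2}$. On $M_t$ we have $|\bar v_t|\le C\kappa$, and $\zeta\cdot\nabla\bar v_t\,\zeta\le C\kappa|\zeta|^2$ for all $\zeta\in\mathbb R^n$. If $\zeta$ is normal to $M_t$, then $\zeta\cdot\nabla\bar v_t\,\zeta\le-\frac\gamma2|\zeta|^2$.*

*Proof.* (i) Let

$$\mathcal Lq=\mu\Delta q-\operatorname{div}(q\nabla\log p)=\mu\operatorname{div}\big(\bar q\,\nabla(q/\bar q)\big).$$

This elliptic operator is self-adjoint in $L^2(1/\bar q)$. It has a spectral gap on functions $\varphi$ with integral zero on each component. For such $\varphi$, the spectral theorem, elliptic regularity and Sobolev embedding give

$$\|e^{\tau\mathcal L}\varphi\|_{C^k}\le Ce^{-2c\tau}\|\varphi\|_{C^{k'}}. \tag{13}$$

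Define iterates $P^j$, all with the given initial layer, by the linear equations

$$\partial_tq^{j+1}=h^2\big(\mathcal Lq^{j+1}+h\operatorname{div}\mathcal A(P^j)\big),\qquad \partial_tU^{j+1}=-aU^{j+1}+\tfrac{1-\mu}2H+h\mathcal B(P^j).$$

For $P^0$ we omit $\mathcal A$ and $\mathcal B$. It is admissible by (13) and the maximum principle for $q^0/\bar q$. It converges to $P^0_\infty=(\bar q,\frac{1-\mu}{2a}H)$.

Duhamel's formula, (13) and regularity give, by induction,

$$P^{j+1}-P^j=\mathcal O(h^{j+1})\quad\text{uniformly for }t\ge t_1 .$$

In particular each iterate is admissible for small $h$. Let $P^{j+1}_\infty$ be the stationary solution with sources evaluated at $P^j_\infty$ and with the same component masses. A second induction with Duhamel's formula gives $P^j-P^j_\infty=\mathcal O(e^{-c\tau})$. Take $P=P^N$. Then $P_\infty=P^0_\infty+\mathcal O(h)$, which is (7).

(ii) Define $\tilde w$ by (11) with $\mathcal A(P^{N-1})$ in place of $\mathcal A(P)$. Since $P^N-P^{N-1}=\mathcal O(h^N)$, equations (11) and (12) give

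$$\partial_tq+\operatorname{div}(q\tilde w)=0,\qquad \partial_tF+dF(\tilde w)=\bar v\circ F+\mathcal O(h^N). \tag{14}$$

Let $\vartheta_t$ follow the flow of $\tilde w$ from $\vartheta_{t_1}=\pi\bar X_{t_1}$, and put $Z_t=F_t(\vartheta_t)$. By (14), $Z_t$ has the stated law and velocity.

The map $x\mapsto x-F_{t_1}(\pi x)$ is uniformly Lipschitz near $M$ and vanishes on $M_{t_1}$. Since $e^{-\gamma t_1}=h^N$, Lemma 2 gives the initial estimate.

(iii) At $t=\infty$, (14) holds without the time derivatives. The field $\bar v_\infty$ is a gradient, say $\nabla\phi$. Testing the first equation with $\phi\circ F_\infty$ gives

$$0=\int_M q_\infty\,(\bar v_\infty\circ F_\infty)\cdot\big(\bar v_\infty\circ F_\infty+O(h^N)\big).$$

So $\|\bar v_\infty\circ F_\infty\|_{L^2}\le Ch^N$. All Sobolev norms of this field are bounded. The inequality $\|g\|_{H^s}^2\le\|g\|_{L^2}\|g\|_{H^{2s}}$ thus bounds its $C^1$ norm by $Ch^{N/2}$. The operator $P\mapsto h^{-2}\bar v\circ F$ is regular, so (i) yields

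$$\|\bar v_t\circ F_t\|_{C^1}\le C\kappa(t).$$

Hence $|\nabla\bar v_t\,\zeta|\le C\kappa|\zeta|$ for $\zeta$ tangent to $M_t$. The estimate for normal $\zeta$ follows from Lemma 3. Because $\nabla\bar v_t$ is symmetric, the mixed terms are also $O(\kappa)$, which gives the estimate for all $\zeta$. □

#### 3.2.3 Stability

Lemma 4(iii) controls the response to moving one point. We also need the response to moving all the others. The next lemma shows that it has the right sign, up to a negligible error.

**Lemma 5.** *Let $G$ be the Fourier multiplier $e^{-h^2|k|^2/2}$ on $\mathbb R^n$. Let $\Psi\ge c>0$ equal $1$ outside a fixed ball, with each derivative bounded uniformly in $h$. For fixed $s\ge0$, small $h$, and real $f\in H^{-s}$,*

$$\langle f,\Psi\,Gf\rangle\ge-O(h^\infty)\,\|f\|_{H^{-s}}^2 .$$

*Proof.* Write $\Psi(x)=\int e^{ij\cdot x}\,\hat\Psi(dj)$. Every moment of $|\hat\Psi|$ is bounded uniformly in $h$. Put $g=G^{1/2}f$. Both $\langle f,\Psi Gf\rangle$ and $\langle g,\Psi g\rangle$ have the form

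$$\iint\overline{\hat f(k+j)}\,\hat f(k)\,E(k,j)\,dk\,\hat\Psi(dj),$$

with $E=e^{-h^2|k|^2/2}$ and $E=e^{-h^2(|k|^2+|k+j|^2)/4}$ respectively.

Where $|j|\le h^{-1/4}$ and $|k|\le h^{-5/4}$, the ratio of the two factors is $1+O(h^{1/2})$. By Cauchy–Schwarz in $k$, the two integrals over this region differ by at most $Ch^{1/2}\|g\|_{L^2}^2$.

Elsewhere, bound both factors by $e^{-h^2|k|^2/4}$. With $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\varphi=\langle k\rangle^{-s}|\hat f|$,

$$|\hat f(k+j)\hat f(k)|\le C\langle k\rangle^{2s}\langle j\rangle^s\,\varphi(k+j)\varphi(k).$$

The quantity $\langle k\rangle^{2s}e^{-h^2|k|^2/4}$ is always $O(h^{-2s})$, and it is $O(h^\infty)$ for $|k|>h^{-5/4}$. Also $\int_{|j|>h^{-1/4}}\langle j\rangle^s\,d|\hat\Psi|=O(h^\infty)$. So the remaining region contributes $O(h^\infty)\|f\|_{H^{-s}}^2$. Altogether,

$$\langle f,\Psi Gf\rangle\ge(c-Ch^{1/2})\|g\|_{L^2}^2-O(h^\infty)\|f\|_{H^{-s}}^2. \qquad\square$$

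Below, norms and inner products of functions of the label are taken with respect to $\mathbb Q$.

**Lemma 6.** *Let $P$ range over an admissible set, and let $Z_\#\mathbb Q=\bar\rho$. Let $X$ be defined on all labels, with $X=Z+\eta$ on $\mathcal G$ and $\|\eta\|_\infty\le h^b$. Put $\rho=X_\#\mathbb P$. Then, on $\mathcal G$,*

$$v_\rho(X)=\bar v(Z)+\nabla\bar v(Z)\,\eta+\mathcal K\eta+O\big(h^{-b}\|\eta\|_\infty^2+h^N\big),$$

*where*

$$\|\mathcal K\eta\|_\infty\le Ch^{-b}\|\eta\|_2,\qquad \langle\eta,\mathcal K\eta\rangle\le Ch^N\|\eta\|_2^2 .$$

*Proof.* By (2), each mean shift is $h$ times a quotient of integrals. Along $Z+s\eta$, the $j$-th $s$-derivatives of numerator and denominator are $O((\|\eta\|_\infty/h)^j)$ for $j\le2$. By Lemma 3 and $b\ge m+2$, the denominators stay above $ch^m$. The Taylor remainder is therefore $O(h^{-3m-1}\|\eta\|_\infty^2)$, and the bad labels contribute $O(h^\infty)$.

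To identify the linear term, define a distribution $f$ by

$$\langle f,\phi\rangle=\int\eta\cdot\nabla\phi(Z)\,d\mathbb Q .$$

For $s>n/2+1$, Sobolev embedding gives $\|f\|_{H^{-s}}\le C\|\eta\|_2$. The first variation of $D_{\bar\rho}$ is $(2\pi h^2)^{n/2}Gf$, so

$$\mathcal K\eta=-\mu h^2(2\pi h^2)^{n/2}\,\nabla\Big(\frac{Gf}{D_{\bar\rho}}\Big)(Z).$$

This variation is $O(\|\eta\|_2/h)$ and its gradient is $O(\|\eta\|_2/h^2)$, which gives the first bound.

Only the value and gradient of $\psi=\log(h^m/D_{\bar\rho})$ on $F(M)$ enter this formula. By Lemma 3, both $\psi\circ F$ and $(\nabla\psi)\circ F=-h^{-2}S_{\bar\rho}\circ F$ are $\mathcal O(1)$. Let $\chi$ be a fixed cutoff, supported in a tube around $M$ and equal to $1$ near $M$. With $\bar x=F(\pi x)$, set

$$\Psi(x)=\exp\Big(\chi(x)\big[\psi(\bar x)+\nabla\psi(\bar x)\cdot(x-\bar x)\big]\Big).$$

Then $\Psi$ has the same value and gradient as $h^m/D_{\bar\rho}$ on $F(M)$, and it satisfies the hypotheses of Lemma 5. Hence

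$$\langle\eta,\mathcal K\eta\rangle=-\mu h^{2-m}(2\pi h^2)^{n/2}\langle f,\Psi Gf\rangle\le Ch^N\|\eta\|_2^2. \qquad\square$$

*Proof of Theorem 1.* Use $U_t$ from Lemma 2 for $t\le t_1$, and from Lemma 4 afterwards. Then (7) holds. Let $T=h^{-K}$. For $t_1\le t\le T$, put

$$\eta_t=X_t-Z_t,\qquad \Theta(t)=\sup_{t_1\le s\le t}\|\eta_s\|_\infty,\qquad \varepsilon=h^N+h^{-b}\Theta^2 .$$

While $\Theta\le h^{N/2}$, Lemmas 4 and 6 give

$$\tfrac d{dt}\|\eta\|_2\le C\kappa\|\eta\|_2+C\varepsilon,$$

$$\tfrac d{dt}|\eta(\alpha)|\le C\kappa|\eta(\alpha)|+Ch^{-b}\|\eta\|_2+C\varepsilon .$$

The Gronwall factor is bounded, because $\int_{t_1}^T\kappa\,dt\le C$. Since $\Theta(t_1)\le Ch^N$, the first inequality gives $\|\eta\|_2\le CT\varepsilon$. The second then gives

$$\Theta\le CT^2h^{-b}\varepsilon\le Ch^{N-2K-2b}=Ch^{N/2+b}.$$

For small $h$ this is strictly below $h^{N/2}$. By continuity, $\Theta(T)\le h^{N/2}$.

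The good labels thus stay in a fixed ball until time $T$. By (4), $|X_t|\le|X_0|+C$ for all labels, so the bad labels contribute $O(h^\infty)$ to (5) and (6).

For $t\le t_1$, estimate (5) follows from Lemma 2. Estimate (6) holds there because second moments are bounded and $h^2t_1\le1$.

For $t_1\le t\le T$, estimate (5) follows from $Z_t\in M_t$. Moreover $W_2(\rho_t,\bar\rho_t)\le Ch^{N/2}$, and

$$W_2(\bar\rho_t,\rho_\infty)\le C\|q_t-q_\infty\|_{L^1}^{1/2}+h^2\|U_t-U_\infty\|_{C^0}\le Ce^{-c\tau/2}.$$

This proves (6), after renaming $c$. □

## 4 Results

We now examine the criterion, the time horizon, and the additive error in Theorem 1.

### 4.1 Sharpness of the Criterion

**Proposition 1.** *For every $\mu\in(0,1)$, $\omega_0>0$ and fixed $t$,*

$$\lim_{h\to0}\ h^{-2}\int\operatorname{dist}(x,M)^2\,d\rho_t=(n-m)\,\omega(t)^2 .$$

*Consequently, (5) holds with some positive exponential rate if and only if (1) holds, and that rate cannot exceed $\gamma$.*

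*Proof.* Since $\lambda(\omega_0)=a(1-\mu)>0$, the solution of (9) stays in $(0,\omega_0]$. On a fixed time interval, the $Y_j$ of Lemma 2 have coefficients $\mathcal O(1)$, whatever the sign of $\gamma$. The Gronwall factor in the comparison step is at most $e^{C_1t(1+\omega_0\ell)}$, which is polynomial in $1/h$. Taking $J$ large gives $X_t=\theta+hBz+\tilde O(h^2)$ on $\mathcal G$. Hence

$$\operatorname{dist}(X_t,M)=h\,\omega(t)|z^\perp|+\tilde O(h^2).$$

The bad labels are negligible by (4), and the limit follows.

The manifold $M_t$ in (5) is within $O(h^2)$ of $M$. So (5) with rate $\gamma'$ forces $\omega(t)\le Ce^{-\gamma't}$ for all $t$. By (9), $\omega^2\to\mu/a-1>0$ if $\mu>a$, and $\omega^2\sim1/(2at)$ if $\mu=a$. If $\mu<a$, then $e^{\gamma t}\omega$ has a positive limit. □

### 4.2 Symmetric Manifolds

Let $\Gamma$ be a compact group of orthogonal maps preserving $M$ and $p$. A solution is *symmetric* if $X_t(g\theta,gz)=gX_t(\theta,z)$ for all $g\in\Gamma$. Section 3.1 constructs such a solution.

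**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $M$ is a finite union of $\Gamma$-orbits. Then every symmetric solution satisfies (5) and (6) for all $t\ge0$.*

This covers concentric circles and spheres, which are test shapes in [1]. It also covers products of spheres and Stiefel manifolds.

*Proof.* For $t\ge T=h^{-K}$ we have $P_t-P_\infty=\mathcal O(h^\infty)$. The construction in Lemma 4 commutes with $\Gamma$. So $M_\infty$ is a finite union of orbits, and $\rho_\infty$ is invariant.

For $t\ge T$, redefine $Z_t$ on $\mathcal G$ as the point of $M_\infty$ nearest to $X_t$. Put $\eta=X-Z$ and $\Theta(t)=\sup_{T\le s\le t}\|\eta_s\|_\infty$. Then $\Theta(T)\le2h^{N/2}$.

While $\Theta\le h^{N/2-b-1}$, the law of $Z_t$ is invariant and gives each orbit the same mass as $\rho_\infty$. It therefore equals $\rho_\infty$, and Lemma 6 applies with $P=P_\infty$. Now $\eta$ is normal to $M_\infty$, and $\frac12\frac d{dt}|\eta|^2=\eta\cdot\dot X$. With $\varepsilon=h^{N/2}+h^{-b}\Theta^2$, Lemmas 4(iii) and 6 give

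$$\tfrac d{dt}\|\eta\|_2\le-\tfrac\gamma4\|\eta\|_2+C\varepsilon,\qquad \tfrac d{dt}|\eta|\le-\tfrac\gamma2|\eta|+Ch^{-b}\|\eta\|_2+C\varepsilon .$$

Since $N/2\ge3b+2$, it follows that $\Theta\le Ch^{-b}\varepsilon\le Ch^{N/2-b}$. By continuity this holds for all time. As $N/2-b\ge K$, we obtain (5) and (6), treating the bad labels by (4) as before. □

### 4.3 Failure of Exact Collapse

The additive error in Theorem 2 cannot be dropped. Once most of the mass has collapsed, its repulsion can trap some of the remaining noise.

**Proposition 2.** *Let $M$ be the unit sphere in $\mathbb R^n$ with uniform density. Let $h,\sigma>0$ be arbitrary and $a^2<\mu<a$, so that (1) holds. For every $O(n)$-symmetric solution and every $R>1$, the mass of $\rho_t$ in the shell*

$$\{a/\sqrt\mu\le|x|\le R\}$$

*does not tend to $1$. This shell contains $M$ in its interior.*

*Proof.* Suppose that the mass tends to $1$. For large $t$, the function $D_{\rho_t}$ is then uniformly bounded below on the unit ball. So the second derivatives of $v_{\rho_t}$ are uniformly bounded there. By symmetry, (2) and (3), we have $v_{\rho_t}(0)=0$ and

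$$\nabla v_{\rho_t}(0)=\Big(\frac{a^2-\mu\,\mathbb E|x'|^2}{nh^2}-\gamma\Big)I,$$

where $\mathbb E$ refers to the local law of $\rho_t$ at the origin. Our supposition gives $\liminf_{t\to\infty}\mathbb E|x'|^2\ge a^2/\mu$.

Hence there are $t_0$ and $0<r<a/\sqrt\mu$ such that $x\cdot v_{\rho_t}(x)\le-\frac\gamma4|x|^2$ for $|x|\le r$ and $t\ge t_0$. No trajectory leaves this ball after time $t_0$. The ball has positive mass at time $t_0$, because $f_p>0$ and the flow map is continuous and fixes the origin. This mass never reaches the shell, a contradiction. □

## 5 Conclusions

We have shown that the hyperplane criterion of Wu et al. is the exact threshold for exponential denoising of closed curved manifolds at small bandwidth. Equation (7) also guides the choice of $\mu$. Stronger repulsion reduces shrinkage and density distortion, at the cost of slower denoising. The density contrast is always raised to the power $1/\mu>1$, so Gaussian repulsion does not even out a non-uniform input.

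Our results concern the continuous flow with isotropic Gaussian kernels, as does the theorem of [1]. They do not cover finite samples, unit time steps, or median and anisotropic repulsion. For manifolds without symmetry, we have proved (5) and (6) on every polynomial time scale, and whether they hold for all time remains open.

## References

[1] S. Wu, P. Bertholet, H. Huang, D. Cohen-Or, M. Gong, and M. Zwicker, "Structure-aware data consolidation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 40, no. 10, pp. 2529–2537, 2018.

[2] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, no. 5, 2002.

[3] Y. Lipman, D. Cohen-Or, D. Levin, and H. Tal-Ezer, "Parameterization-free projection for geometry reconstruction," *ACM Trans. Graphics*, vol. 26, no. 3, 2007.

[4] S. Faigenbaum-Golovin and D. Levin, "Manifold reconstruction and denoising from scattered data in high dimension via a generalization of $L_1$-median," arXiv:2012.12546, 2020.

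[5] M. Hein and M. Maier, "Manifold denoising," in *Advances in Neural Information Processing Systems*, 2007.

[6] R. Li and Z. Yao, "Curvature-driven manifold fitting under unbounded isotropic noise," arXiv:2601.10133, 2026.

[7] W. Qiao and Z. Yao, "Manifold fitting by log-density ridges under Gaussian noise," arXiv:2612.35270, 2026.

[8] P. Degond and F.-J. Mustieles, "A deterministic approximation of diffusion equations using particles," *SIAM J. Sci. Stat. Comput.*, vol. 11, 1990.

[9] A. Agazzi, G. Bruno, F. Pasqualotto, and P. Rigollet, "Quantitative diffusive limits for singular nonlocal transport," arXiv:2609.11837, 2026.

[10] M. Deng, H. Li, T. Li, Y. Du, and K. He, "Generative modeling via drifting," arXiv:2602.04770, 2026.

[11] A. Stéphanovitch and E. Aamari, "Convergence rates for generative drifting flows: Fixed-scale obstructions and multihead acceleration," arXiv:2609.15193, 2026.

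[12] F. S. Patacchini and D. Slepčev, "The nonlocal-interaction equation near attracting manifolds," arXiv:2106.01823, 2021.

[13] G. Strang, "Accurate partial difference methods II: Non-linear problems," *Numer. Math.*, vol. 6, 1964.

[14] P. de Mottoni and M. Schatzman, "Geometrical evolution of developed interfaces," *Trans. Amer. Math. Soc.*, vol. 347, 1995.

[15] R. R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 21, no. 1, 2006.

[16] P.-L. Lions and S. Mas-Gallic, "Une méthode particulaire déterministe pour des équations diffusives non linéaires," *C. R. Acad. Sci. Paris Sér. I*, vol. 332, 2001.
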